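# Tight Bounds for Overcoming Gaps When Using Monotone Selection and Elliptical Mutations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how long mutation-only evolutionary algorithms in $\mathbb R^n$ need to get from outside the unit ball across the gap $1-\Delta\le|x|<1$, where $\Delta\le1/3$. Jägersküpper (2005) proved that the elitist (1+λ) ES with isotropic mutations needs superpolynomial time unless $\Delta=O(\log n/n)$. We relax both of his hypotheses and determine the complexity up to a constant factor.

If the gap is a plateau of worst value, at least $(1-\Delta)^{2-d}$ evaluations are needed in expectation under every static monotone selection scheme, including comma, plus, tournament and Metropolis selection. The mutations may be arbitrarily adapted elliptical ones of effective dimension at least $d>2$; isotropic mutations have $d=n$. On Jägersküpper's original function GAP, the isotropic (1,2) ES with step size $1/(2n)$, started on the unit sphere, needs $\Theta((1-\Delta)^{-n})$ evaluations. This is optimal among isotropic (1,λ) ESs and Metropolis algorithms, and the best isotropic (1+λ) ES is slower by a factor $\Theta(\sqrt{1+n\Delta})$.

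## 1 Introduction

An evolution strategy (ES) for minimization in $\mathbb R^n$ repeatedly adds random mutation vectors to its current search points and then decides which points to keep. The (1+λ) ES creates λ mutants of a single point $c$ and moves to a best one unless that mutant is worse than $c$. The (1,λ) ES moves to a best mutant in any case. A Metropolis algorithm creates one mutant, accepts it if it is not worse, and may also accept it otherwise. A common reason for giving up elitism in these ways is the hope of escaping from local optima.

In $\{0,1\}^n$ this hope has been tested on the jump functions of Droste, Jansen, and Wegener (2002), whose optimum is surrounded by a gap of bad points. Lehre (2010) obtained lower bounds for non-elitist populations that are exponential in the gap size. Doerr (2022) showed for broad parameter ranges that comma selection is, up to lower-order terms, no faster than plus selection.

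For $\mathbb R^n$, Jägersküpper (2005) investigated two functions GAP and CLIFF with an obstacle of width $\Delta$; see also Jägersküpper (2006). His main theorem concerns the (1+λ) ES with isotropic mutations. Its expected runtime is exponential if $\Delta=\Omega(n^{\phi}/n)$ for a constant $\phi>0$, and it is superpolynomial unless $\Delta=O(\log n/n)$. Jägersküpper and Storch (2006) proved that comma selection quickly overcomes a cliff in a piecewise linear function, and they outlined an extension to CLIFF. Glasmachers (2020) studied global and premature convergence of the (1+1) ES on very general functions. We know of no lower bound for gaps in $\mathbb R^n$ that covers non-elitist selection or adapted covariance matrices, and of no matching upper bound.

A non-elitist algorithm need not jump over the gap, since it can walk through it. Estimating a single mutation is therefore not enough. A classical example shows what to do instead. By Newton's shell theorem, an isotropic mutation cannot increase the expectation of $|c|^{2-n}$, whatever its length. Hence a walk without selection that starts on the unit sphere *ever* gets below radius $1-\Delta$ with probability at most $(1-\Delta)^{n-2}$, however its step lengths are controlled. We show that this argument survives selection, populations and covariance adaptation, and that it is tight.

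With $\rho=1-\Delta\in[2/3,1)$, the results are as follows.

- **Elitist selection (Theorem 1).** On GAP and CLIFF, we extend the known bound for the (1+λ) ES to elliptical mutations. For isotropic mutations on GAP our bound is attained.
- **Monotone selection (Theorem 2, the main result).** Suppose no point outside the unit ball is worse than a point in the gap, and the gap is flat or deceptive. Then every static monotone algorithm with elliptical mutations of effective dimension at least $d>2$ needs at least $\rho^{2-d}$ evaluations in expectation. If the selection parameters may be adapted too, the bound is $\Omega(\rho^{-d/2})$.
- **The original function (Theorem 3).** GAP violates the first assumption outside radius 2. For isotropic (1,λ) ESs and Metropolis algorithms we nevertheless obtain the bound $\rho^{3-n}$.
- **Upper bound (Theorem 4).** From the unit sphere, a (1,2) ES with fixed step size needs $O(\rho^{-d})$ evaluations once $d$ exceeds an absolute constant. For $d=n$ this is the ordinary Gaussian (1,2) ES. For $d<n$ its covariance is aligned with the direction to the optimum, which the lower bounds permit.

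Several tools come from earlier work. Negative powers of the norm are the classical radial solutions for the Laplacian and for Pucci's extremal operators. Peres, Popov, and Sousi (2013) used them, under a trace condition on the covariances, to prove transience of adaptively controlled random walks. Summing a steep potential over a population goes back to Neumann, Oliveto, and Witt (2009); see also Doerr (2021). Doerr (2022) obtains tight bounds for jump functions by applying additive drift (He and Yao, 2001) to a rescaled process, and we follow the same general plan.

Sections 2 and 3 define the algorithms and the functions. Section 4 describes the method, and Section 5 treats single mutations and elitist selection. The lower bounds without elitism are in Section 6 and the upper bound is in Section 7. Section 8 locates the border of polynomial runtime, and Section 9 concludes.

## 2 Preliminaries

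Throughout, $n\ge4$, $0<\Delta\le1/3$ and $\rho:=1-\Delta$. The width $\Delta$ may depend on $n$. Constants hidden in asymptotic notation are absolute unless a parameter is declared constant. All functions and rules are measurable.

**Mutations.** Let $u$ be uniform on the unit sphere. A mutation vector is **elliptical** if it has the form $Au$, where the $n\times n$ matrix $A$ may be random and $u$ is independent of $A$ and of the past. Examples are isotropic mutations ($A=\ell I$ with a random length $\ell$), centered Gaussians with any covariance, and multivariate Cauchy mutations.

The mutation has **effective dimension at least $d$** if
$$\operatorname{tr}(AA^\top)\ge d\,\|A\|^2\quad\text{almost surely},$$
where $\|A\|$ is the spectral norm. It has **condition at most $\kappa$** if, almost surely, the largest eigenvalue of $AA^\top$ is at most $\kappa$ times the smallest. In that case its effective dimension is at least
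$$d_\kappa:=1+(n-1)/\kappa .$$
Isotropic mutations have $\kappa=1$ and $d=n$.

**Caps.** The coordinate $u_1$ has density $(1-z^2)^{(n-3)/2}/\Psi$ on $[-1,1]$, where $\sqrt{2\pi/(n-1)}<\Psi<\sqrt{2\pi/(n-2)}$; see Jägersküpper (2005, Section 2). For $0<s<1$ let $\operatorname{cap}(s):=\mathsf P\{u_1\ge\sqrt{1-s^2}\}$. If $\zeta$ has density proportional to $z(1-z^2)^{(n-3)/2}$ on $[\sqrt{1-s^2},1]$, then
$$\operatorname{cap}(s)=\frac{s^{n-1}}{(n-1)\Psi}\,\mathsf E[1/\zeta],\qquad \mathsf E[\zeta^2]=1-s^2+\frac{2s^2}{n+1}.$$
Since $(\mathsf E[\zeta^2])^{-1/2}\le\mathsf E[1/\zeta]\le(1-s^2)^{-1/2}$, we get
$$\sqrt{2\pi(n-1)(1-s^2)}\ \le\ \frac{s^{n-1}}{\operatorname{cap}(s)}\ \le\ (1+O(1/n))\sqrt{2\pi\big(n(1-s^2)+2\big)}.\tag{1}$$

**Selection.** The usual selection schemes can be written as a draw that ignores fitness, followed by exchanges for strictly better points. We take this as the definition. A **monotone evolutionary algorithm (EA)** with population $c_1,\dots,c_\mu$ begins a generation by fixing an offspring number $\lambda\ge1$, a weight $w\in[0,1/\lambda]$ and the next population size $\mu'\ge1$. It then proceeds as follows.

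1. It draws λ parents, each uniformly distributed over the population. It may exchange any of them for a strictly better point evaluated earlier.
2. It adds an elliptical mutation to each parent and evaluates the mutants $y_1,\dots,y_\lambda$.
3. It draws a *default* for each of the $\mu'$ places in the next population. Conditionally on everything before this step, each default is $y_j$ with probability $w$ and $c_i$ with probability $(1-\lambda w)/\mu$, for all $i,j$. The place is filled with the default or with any strictly better point evaluated so far.

Draws within a step may depend on each other, as in mirrored sampling or sampling without replacement. The parameters, matrices and exchanges may depend arbitrarily on the past and even on full knowledge of the function. The EA is **static** if λ and $w>0$ are the same constants in all generations. This puts no restriction on the adaptation of the mutations.

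The following schemes are static monotone EAs.

- *(μ,λ) and (μ+λ) selection with uniform tie-breaking.* Order the candidates at random, break ties by this order, and let the first μ be the defaults. Every survivor that is not a default is strictly better than every default that does not survive. Thus $w=1/\lambda$ and $w=1/(\mu+\lambda)$, respectively. If plus selection prefers offspring in ties, put them first in the order and assign the defaults to places at random. Then $w=1/\max\{\mu,\lambda\}$.
- *Selection among the offspring with probabilities that are a non-increasing function of the value,* such as tournament, ranking or Boltzmann selection. Draw a uniform default. Then move probability from offspring whose selection probability is below $1/\lambda$ to those whose probability is above $1/\lambda$. The latter are strictly better, and $w=1/\lambda$.
- *Metropolis algorithms,* with any rule for accepting worse points, including simulated annealing. Here $\mu=\lambda=w=1$.

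## 3 Function Scenario/Fitness Landscape

We divide the search space into
$$B:=\{x: |x|<\rho\},\qquad P:=\{x:\rho\le|x|<1\},\qquad R:=\{x:|x|\ge1\}.$$
The functions of Jägersküpper (2005) are
$$\mathrm{GAP}(x):=\begin{cases}2&x\in P,\\|x|&\text{otherwise,}\end{cases}\qquad \mathrm{CLIFF}(x):=\begin{cases}|x|+\Delta&x\in B,\\|x|&\text{otherwise.}\end{cases}$$

We call $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ a **barrier function** if
$$f(x)\le f(y)\quad\text{whenever } y\in P\text{ and }|x|\ge|y|.\tag{2}$$
So the gap is flat or deceptive, and no point of $R$ is worse than a point of the gap. Otherwise $f$ is arbitrary on $R$ and on $B$; no symmetry is required there.

One example is $\min\{\mathrm{GAP},2\}$. Another is $\mathrm{GAP}^*$, obtained from GAP by raising the plateau value to $\infty$, which models an infeasible shell. GAP itself is not a barrier function, because points of norm greater than 2 are worse than its plateau.

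Let $\tau$ be the first generation that creates a mutant in $B$. For CLIFF, let it be the first generation that accepts such a mutant. The **runtime** $T$ is the number of mutants evaluated in generations $1,\dots,\tau$. For constant λ we have $T=\lambda\tau$.

## 4 Lower-Bound Argumentation

For $d>2$ put $M:=\rho^{2-d}$ and define the potential
$$\psi(x):=\begin{cases}M&x\in B,\\|x|^{2-d}&x\in P,\\0&x\in R.\end{cases}$$
The argument has three parts.

1. A mutation increases the expected potential by at most 1. This is shown in Section 5.

2. An exchange does not increase the potential. Indeed, for a barrier function $f$,
$$x,y\notin B\ \text{ and }\ f(y)<f(x)\quad\Longrightarrow\quad\psi(y)\le\psi(x).\tag{3}$$
This is trivial for $y\in R$, and for $y\in P$ condition (2) forces $|x|<|y|$.

3. Slow growth of the potential implies a long runtime. Let $\Phi_t$ be the average of $\psi$ over the population after generation $t$ if $t<\tau$, and let $\Phi_t:=0$ otherwise. A start in $R$ gives $\Phi_0=0$. Suppose that λ is constant and that, for constants $a,b>0$,
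$$\mathsf E\big[\Phi_{t+1}+a\,\mathbf 1\{\tau=t+1\}\mid\text{past}\big]\le\Phi_t+b\quad\text{on }\{\tau>t\}.\tag{4}$$
Taking expectations and summing yields $a\,\mathsf P\{\tau\le t\}\le b\,\mathsf E[\min\{\tau,t\}]$. Therefore
$$\mathsf P\{T\le N\}\le\frac{Nb}{\lambda a}\qquad\text{and}\qquad\mathsf E[T]\ge\frac{\lambda a}{b}.\tag{5}$$
For the second bound, let $t\to\infty$ if $\tau$ is almost surely finite. Otherwise $\mathsf E[T]=\infty$.

## 5 Hitting Probabilities

Fix $x\ne0$ and consider the mutant $y=x+Au$. By conditioning, we may take $A$ to be deterministic.

**Effective dimension.** Suppose $\operatorname{tr}(AA^\top)\ge d\|A\|^2$ with $d>2$. For $\varepsilon>0$ let $Q(z):=|x+Az|^2+\varepsilon$. The Laplacian of the smooth function $Q^{1-d/2}$ equals
$$(d-2)\,Q^{-1-d/2}\Big(d\,|A^\top(x+Az)|^2-Q\operatorname{tr}(AA^\top)\Big)\le0 .$$
So its mean over the unit sphere is at most its value at $z=0$. Monotone convergence as $\varepsilon\downarrow0$ gives
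$$\mathsf E\big[|y|^{2-d}\big]\le|x|^{2-d}.\tag{6}$$
We have $\psi\le|\cdot|^{2-d}$ everywhere and $|\cdot|^{2-d}\le\psi+1$ outside $B$. Hence
$$\mathsf E[\psi(y)]\le\psi(x)+1\qquad\text{for }x\notin B.\tag{7}$$
By Markov's inequality, (6) also gives
$$\mathsf P\{|y|\le\rho|x|\}\le\rho^{d-2}.\tag{8}$$

**Bounded condition.** If the condition is at most $\kappa$, we claim that
$$\mathsf P\{|y|\le\rho|x|\}\le\operatorname{cap}(s_\kappa),\qquad s_\kappa:=\Big(1+\frac{\rho^{-2}-1}{\kappa}\Big)^{-1/2}.\tag{9}$$
The case $A=0$ is trivial, so let $A$ be invertible. Put $v:=-x/|x|$, $e:=A^\top v/|A^\top v|$ and $\theta:=\rho/\sqrt{1-\rho^2}$. Let $\Pi$ be the orthogonal projection onto $v^\perp$. The event in (9) requires $Au$ to lie in the cone tangent to the target ball, that is,
$$|\Pi Au|\le\theta\langle Au,v\rangle=\theta\,|A^\top v|\,\langle u,e\rangle .$$
Then $\langle u,e\rangle>0$, and we can write $u/\langle u,e\rangle=e+z$ with $z\in e^\perp$.

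The matrix $A$ maps $e^\perp$ onto $v^\perp$, so $\Pi Ae=-Az_0$ for some $z_0\in e^\perp$. The cone condition becomes $|A(z-z_0)|\le\theta|A^\top v|$, which implies $|z-z_0|\le\theta\sqrt\kappa$. The central projection $z$ has density proportional to $(1+|z|^2)^{-n/2}$. This decreases in $|z|$, so a ball of given radius has the largest mass when it is centered at $0$. The centered ball of radius $\theta\sqrt\kappa$ corresponds to a cap whose half-angle has tangent $\theta\sqrt\kappa$ and thus sine $s_\kappa$. This proves (9).

For $\kappa=1$ we have $s_1=\rho$. Equality then holds for the fixed length $|x|\sqrt{1-\rho^2}$, which is the optimal length found by Jägersküpper (2005). Indeed, with this length $|y|\le\rho|x|$ is equivalent to $\langle u,v\rangle\ge\sqrt{1-\rho^2}$.

**Elitist selection.** The (1+λ) ES cannot finish before some mutant $y$ of the current point $c$ satisfies $|y|\le\rho|c|$.

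- On GAP, a mutant of $c\in R$ that lies in $B$ satisfies this inequality. A mutant in $P$ is accepted from $c\in R$ only if $|c|\ge2$, and then it satisfies the inequality as well.
- On CLIFF, accepting $y\in B$ from $c\notin B$ requires $|y|\le\min\{\rho,|c|-\Delta\}\le\rho|c|$.

If each mutation satisfies the inequality with probability at most $p$, then each generation contains such a mutation with probability at most $\lambda p$. Together with (8), (9) and (1), this proves the first theorem.

**Theorem 1** *Let the (1+λ) ES with arbitrarily adapted elliptical mutations minimize* GAP *from a point in $R$, or* CLIFF *from a point outside $B$. Then $\mathsf P\{T\le N\}\le Np$ and $\mathsf E[T]\ge1/p$. Here one may take $p=\rho^{d-2}$ if all mutations have effective dimension at least $d>2$, and $p=\operatorname{cap}(s_\kappa)$ if they have condition at most $\kappa$. In the latter case*
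$$\mathsf E[T]\ \ge\ \sqrt{2\pi(n-1)(1-s_\kappa^2)}\ \Big(1+\frac{\rho^{-2}-1}{\kappa}\Big)^{(n-1)/2}.$$
*On* GAP*, the (1+1) ES with isotropic mutations of length $\sqrt{1-\rho^2}$, started on the unit sphere, attains $\mathsf E[T]=1/\operatorname{cap}(\rho)$.*

## 6 Exponential Lower Bounds Without Elitism

### 6.1 Barrier functions

Consider a monotone EA on a barrier function, started in $R$, whose mutations have effective dimension at least $d>2$. Condition on the first $t$ generations and on the parameters $\lambda,w,\mu'$ of the next one, and suppose $\tau>t$. All points evaluated so far lie outside $B$.

A uniformly drawn parent has expected potential $\Phi_t$, and by (3) an exchange cannot increase it. So (7) gives
$$\mathsf E[\psi(y_j)]\le\Phi_t+1\qquad(j=1,\dots,\lambda).\tag{10}$$
Given the outcome of steps 1 and 2, each default has expected potential
$$S:=(1-\lambda w)\Phi_t+w\sum_{j}\psi(y_j).$$
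If no mutant lies in $B$, then by (3) the conditional expectation of $\Phi_{t+1}$ is at most $S$. If some mutant lies in $B$, then $\Phi_{t+1}=0$ and $S\ge wM$. Combining the two cases with (10),
$$\mathsf E\big[\Phi_{t+1}+wM\,\mathbf 1\{\tau=t+1\}\big]\le\mathsf E[S]\le\Phi_t+\lambda w.\tag{11}$$
For a static EA this is (4) with $a=wM$ and $b=\lambda w$. Hence (5) applies with $\lambda a/b=M$, whatever μ, λ and $w$ are.

Now let the EA be non-static. Since $\lambda w\le1$, inequality (11) shows that $\Phi_t-t$ is a supermartingale. Let $t(k)$ be the number of generations completed before the one that creates the $k$-th mutant of the run. The offspring number is fixed at the beginning of a generation, so $t(k)$ is a stopping time, and $t(k)\le k-1$. Optional stopping gives $\mathsf E[\Phi_{t(k)}]\le k-1$. By (10) and Markov's inequality,
$$\mathsf P\{\tau>t(k)\text{ and the $k$-th mutant lies in }B\}\le k/M .$$
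If $T\le N$, this event occurs for some $k\le N$. Summing over $k$ completes the proof of the main theorem.

**Theorem 2** *Let a monotone EA minimize a barrier function, with its initial population in $R$. Let all mutations be elliptical with effective dimension at least $d>2$.*

*(a) If the EA is static, then for all $N\in\mathbb N$*
$$\mathsf P\{T\le N\}\le N(1-\Delta)^{d-2}\qquad\text{and}\qquad\mathsf E[T]\ge(1-\Delta)^{2-d}.$$

*(b) In general, $\mathsf P\{T\le N\}\le N^2(1-\Delta)^{d-2}$, and hence $\mathsf E[T]=\Omega\big((1-\Delta)^{-d/2}\big)$.*

### 6.2 The function GAP

On GAP, selection favors points on the plateau over mutants of norm greater than 2. We show that single-parent algorithms with isotropic mutations cannot exploit this. Let $d=n$. We first strengthen (7): for $x\notin B$ and an isotropic mutant $y$ of $x$,
$$\mathsf E[\psi(y)]\le(\psi(x)+1/\rho)\,q,\qquad q:=\mathsf P\{|y|\le2\}.\tag{12}$$

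Both sides are linear in the law of the mutation length, so we may fix the length $\ell$. The case $\ell=0$ is trivial. If $|x|+\ell\le2$, then $q=1$ and (7) applies.

In the remaining case, $|y|^2$ has a density $p(v)$ proportional to $\big((v_+-v)(v-v_-)\big)^{(n-3)/2}$ on $(v_-,v_+)$. Here $v_\pm:=(|x|\pm\ell)^2$, so $v_-\ge0$ and $v_+>4$. For $v_-<v<1$,
$$\Big(\frac{p(v+1)}{p(v)}\Big)^{2/(n-3)}=\Big(1-\frac1{v_+-v}\Big)\Big(1+\frac1{v-v_-}\Big)\ \ge\ k(v):=\Big(1-\frac1{4-v}\Big)\Big(1+\frac1v\Big).$$
The function $k$ decreases on $(0,1]$. The inequality $k(v)\ge1/v$ is equivalent to $v^2-3v+1\le0$, which holds on $[4/9,1]$. Put $\bar v:=\max\{v,\rho^2\}\ge4/9$. Then $k(v)\ge k(\bar v)\ge1/\bar v$, and so
$$\bar v^{-(n-2)/2}\,p(v)\le\bar v^{-1/2}\,p(v+1)\le p(v+1)/\rho .$$
Integrating over $v<1$ gives $\mathsf E[\psi(y)]\le\mathsf P\{1<|y|^2<2\}/\rho\le q/\rho$. This proves (12).

**Comma selection.** Consider a generation of the (1,λ) ES at $c\notin B$. The mutants are independent and identically distributed given the past, and ties are broken uniformly. After a random relabeling, we may assume that ties go to the smallest index.

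Let $z$ be the first mutant of norm at most 2, and put $\psi(z):=0$ if there is none. By (12),
$$\mathsf E[\psi(z)]=\sum_{j=1}^{\lambda}(1-q)^{j-1}\,\mathsf E[\psi(y_1)]\le\psi(c)+1/\rho .$$
Suppose no mutant lies in $B$. If the selected mutant lies in $P$, then all mutants of norm at most 2 are tied, so the selected one is $z$. Otherwise its potential is 0. Thus $\Phi_{t+1}+M\,\mathbf 1\{z\in B\}\le\psi(z)$ in all cases. Moreover,
$$\mathsf P\{z\in B\}\ge\mathsf P\{y_1\in B\}\ge\mathsf P\{\tau=t+1\}/\lambda .$$
So (4) holds with $a=M/\lambda$ and $b=1/\rho$.

**Metropolis selection.** From $c\in P$, every mutant of norm at most 2 is accepted. From $c\in R$, a rejection leaves potential 0. In both cases the next point has expected potential at most
$$\mathsf E[\psi(y)]+(1-q)\psi(c)\le\psi(c)+1/\rho .$$
A mutant in $B$ is always accepted, so (4) holds with $a=M$, $b=1/\rho$ and $\lambda=1$.

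For both algorithms $\lambda a/b=\rho M$, and (5) gives the following.

**Theorem 3** *Let* GAP *be minimized from a point in $R$ with arbitrarily adapted isotropic mutations, either by a Metropolis algorithm or by the (1,λ) ES with conditionally i.i.d. mutants and uniform tie-breaking. Then $\mathsf P\{T\le N\}\le N(1-\Delta)^{n-3}$ and $\mathsf E[T]\ge(1-\Delta)^{3-n}$.*

## 7 Matching Upper Bound

Fix $\kappa\ge1$, and let $d:=d_\kappa$ and $\sigma:=1/(2d)$. We analyze the (1,2) ES with uniform tie-breaking whose two mutants of $c$ are independent copies of
$$y=c+\sigma\Big(Z\,\frac{c}{|c|}+\frac{W}{\sqrt\kappa}\Big).\tag{13}$$
Here $Z$ is standard normal and $W$ is an independent standard normal vector in $c^\perp$. This mutation has condition $\kappa$. For $\kappa=1$ it is the isotropic Gaussian mutation with standard deviation $1/(2n)$. We assume that $d$ exceeds a sufficiently large absolute constant.

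Write $r:=|c|$, $Y:=|W|^2/\kappa$ and $X:=Z^2+Y$. Then $\mathsf E[X]=d$, $\operatorname{Var}[X]\le2d$, and $\mathsf E[e^{tX}]\le e^{2td}$ for $0\le t\le1/4$. Furthermore,
$$\eta:=\frac{|y|^2-r^2}{\sigma}=2rZ+\sigma X,\qquad\mathsf E[\sigma X]=\frac12,\qquad\operatorname{Var}[\sigma X]\le\frac1{2d}.\tag{14}$$

Let the function be GAP or $\mathrm{GAP}^*$, with plateau value $h\in\{2,\infty\}$. We extend the plateau to the whole open unit ball $U=B\cup P$. Let $(c_t)$ be the run on this modified function, with $c_0\in R$, and let $\tilde\tau$ be the first time at which $c_t\in B$. The original and modified runs agree until a mutant in $B$ is created, so $T\le2\tilde\tau$.

In the modified run, the successor $c^+$ of $c$ satisfies
$$\mathsf P\{c^+\in F\}=\gamma(c)\,\mathsf P\{y\in F\}\ \text{ for all }F\subseteq U,\qquad\text{with }\gamma(c)\ge\mathsf P\{y\in U\}.\tag{15}$$
Namely, $\gamma(c)$ is the probability that a mutant has value $h$ plus twice the probability that it has a larger value.

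We first bound the runtime by the number of visits close to the unit sphere. We then bound the number of these visits with a second potential.

### 7.1 Returns to the unit sphere

Let $D(x):=\big||x|-1\big|/\sigma$ and $\delta:=(|y|-r)/\sigma$. From $r+\sigma Z\le|y|\le(r^2+|y|^2)/(2r)$ we get
$$Z\le\delta\le Z+\sigma X/(2r).$$
So $\mathsf E[\delta^2]=O(1)$ for $c\notin B$. If $\delta_1,\delta_2$ belong to the two mutants, then $|D(c^+)-D(c)|\le|\delta_1|+|\delta_2|$. In particular, the drift of $D$ is $O(1)$ outside $B$.

Suppose $D(c)>K$. Except with probability $O(K^{-2})$, both mutants lie on the same side of the unit sphere as $c$. On that event the increment of $D$ is as follows.

- For $c\in R$ it is $\min\{\delta_1,\delta_2\}$. The minimum of two independent standard normals has mean $-1/\sqrt\pi$, so this variable has unconditional mean at most $-1/\sqrt\pi+1/2<-1/20$.
- For $c\in P$ it is $-\delta_J$ for an independent uniform index $J$. Since $\eta=2r\delta+\sigma\delta^2$, we have $\mathsf E[\delta]=(1/2-O(1/d))/(2r)\ge1/5$.

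By Cauchy–Schwarz, the exceptional event changes these means by $O(1/K)$. We can therefore fix an absolute constant $K$ such that $D$ has drift at most $-1/40$ at every $c\notin B$ with $D(c)>K$.

Let $\nu_t$ count the times $i<\min\{\tilde\tau,t\}$ with $D(c_i)\le K$. Summing the drifts and using $D\ge0$ gives
$$\mathsf E[\min\{\tilde\tau,t\}]=O\big(D(c_0)+\mathsf E[\nu_t]\big).\tag{16}$$

### 7.2 One mutation inside the gap

Let $\alpha:=d+1$, so that $1/2\le\alpha\sigma\le2/3$. Put $g(v):=-(\alpha/2)\ln v$ for $v\ge\rho^2$, and continue $g$ along its tangent for $v<\rho^2$. Then $g$ is convex and decreasing, $|g'|\le9\alpha/8$, and $g'$ is $O(\alpha)$-Lipschitz.

Define $G(x):=g(|x|^2)$ and $\xi:=G(y)-G(c)$. We claim that there is an absolute constant $C$ such that, for all $c\in P$,
$$\mathsf E[e^{|\xi|}]\le C,\qquad\mathsf E[e^{\xi}]\ge1,\qquad\mathsf E[e^{\xi/2}]\le1-\tfrac1{40}.\tag{17}$$

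*First inequality.* We have $|\xi|\le(9/8)\alpha\sigma|\eta|\le|\eta|\le2|Z|+\sigma X$. By Cauchy–Schwarz,
$$\mathsf E[e^{|\eta|}]\le\big(\mathsf E[e^{4|Z|}]\,\mathsf E[e^{2\sigma X}]\big)^{1/2}=O(1).$$

*Second inequality.* Let $\beta:=\alpha\sigma^2/r^2$, so that $d\beta\le\frac12\cdot\frac23\cdot\frac94<1$. Convexity of $g$ gives
$$\xi\ge-\frac{\alpha\sigma}{r}Z-\frac\beta2Z^2-\frac\beta2Y .$$
We integrate over $Z$ exactly and apply Jensen's inequality to $Y$:
$$\mathsf E[e^\xi]\ge\frac1{\sqrt{1+\beta}}\exp\Big(\frac{\alpha\beta}{2(1+\beta)}-\frac{\beta(d-1)}2\Big)\ge\exp\Big(\frac\beta2\Big(\frac{d+1}{1+\beta}-d\Big)\Big)\ge1 .$$

*Third inequality.* Taylor's formula gives $\xi=-\alpha\sigma\eta/(2r^2)+O(\eta^2/d)$. Let $\xi_0:=-Z/(2r)-1/(8r^2)$. By (14) and $\mathsf E[\eta^4]=O(1)$, we have $\mathsf E[(\xi-\xi_0)^2]=O(1/d)$. Now use $|e^{\xi/2}-e^{\xi_0/2}|\le|\xi-\xi_0|\,(e^{\xi/2}+e^{\xi_0/2})$ and Cauchy–Schwarz:
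$$\mathsf E[e^{\xi/2}]=\mathsf E[e^{\xi_0/2}]+O(d^{-1/2})=e^{-1/(32r^2)}+O(d^{-1/2}).$$
Since $r<1$ and $e^{-1/32}<0.97$, the claim follows for large $d$.

### 7.3 Counting the visits

Let $L:=40(C^2+1)$ and
$$V:=\max\{0,\ e^{G}-Le^{G/2}\}.$$
This function vanishes on $R$. The subtracted term compensates for selection pulling the search out of the gap. We bound the drift of $V$ at $c\notin B$ from below.

*Case $V(c)>0$.* Then $c\in P$, and (17) gives
$$V(c)+\frac L{40}e^{G(c)/2}\le\mathsf E[V(y)]\le Ce^{G(c)},\qquad\mathsf P\{y\notin U\}\le\mathsf E[e^{-G(y)/2}]\le Ce^{-G(c)/2}.$$
By (15),
$$\mathsf E[V(c^+)]\ge\big(1-\mathsf P\{y\notin U\}\big)\,\mathsf E[V(y)]\ge V(c)+\Big(\frac L{40}-C^2\Big)e^{G(c)/2}\ge V(c)+1 .$$

*Case $V(c)=0$.* The drift is nonnegative because $V\ge0$. Suppose in addition that $D(c)\le K$, and let $K':=1+8\ln(L+1)$. The event
$$K+K'\le-Z\le K+K'+1,\qquad Y\le2d$$
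has probability bounded below by a positive absolute constant. On it, $0\le r+\sigma Z\le1-K'\sigma$ for large $d$, and hence
$$|y|^2=(r+\sigma Z)^2+\sigma^2Y\le1-(K'-1)\sigma .$$
By convexity, $G(y)\ge(\alpha/2)(1-|y|^2)\ge2\ln(L+1)$, so $V(y)\ge1$. This happens for both mutants with probability at least some absolute constant $\varepsilon_0\in(0,1]$.

So outside $B$ the drift of $V$ is nonnegative, and it is at least $\varepsilon_0$ wherever $D\le K$. Consequently,
$$\varepsilon_0\,\mathsf E[\nu_t]\le\mathsf E\big[V(c_{\min\{\tilde\tau,t\}})\big].\tag{18}$$

Outside $B$ we have $V\le\rho^{-\alpha}$, so it remains to bound the overshoot in the step that enters $B$. By (15), the law of $c^+$ given $c^+\in B$ equals that of $y$ given $y\in B$.

Condition on a value of $Y$ with $\sigma^2Y<\rho^2$, and put $\rho_Y:=\sqrt{\rho^2-\sigma^2Y}$ and $z_0:=(r-\rho_Y)/\sigma\ge0$. Then $y\in B$ if and only if $H:=-Z-z_0$ lies in $(0,2\rho_Y/\sigma)$. On this interval, the conditional density of $H$ at $z$ is proportional to $e^{-z_0z}e^{-z^2/2}$. Its ratio to the density of $|Z|$ is non-increasing on $(0,\infty)$, so $H$ is stochastically dominated by $|Z|$.

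Moreover, $\rho^2-|y|^2=\rho_Y^2-(\rho_Y-\sigma H)^2\le2\rho\sigma H$. Since $\alpha\sigma\le2/3\le\rho$,
$$G(y)=-\alpha\ln\rho+\frac{\alpha(\rho^2-|y|^2)}{2\rho^2}\le-\alpha\ln\rho+H .$$
Therefore
$$\mathsf E[V(c^+)\mid c^+\in B]\le\rho^{-\alpha}\,\mathsf E[e^{|Z|}]\le4\rho^{-\alpha}.$$
The right-hand side of (18) is thus at most $4\rho^{-\alpha}\le6\rho^{-d}$. Inserting this into (16) and letting $t\to\infty$ proves the upper bound.

**Theorem 4** *There is an absolute constant $d_0$ such that the following holds whenever $d=d_\kappa\ge d_0$. The (1,2) ES with mutation (13), started at $c_0\in R$ on* GAP *or* $\mathrm{GAP}^*$*, satisfies*
$$\mathsf E[T]=O\big((1-\Delta)^{-d}+d\,(|c_0|-1)\big),$$
*uniformly in $n$, $\kappa$ and $\Delta\in(0,1/3]$.*

The proof also shows that the halved exponent in Theorem 2(b) is necessary. Take $\mathrm{GAP}^*$ and $\kappa=1$, and start on the unit sphere. Run the (1,2) ES until it has finished or its current point has norm below $\sqrt\rho$. The bound on $\tilde\tau$, with $\sqrt\rho$ in place of $\rho$, shows that this takes $O(\rho^{-n/2})$ generations in expectation. Then keep the current point by setting $w=0$ and $\lambda=1$, and mutate with the optimal length. Each trial succeeds with probability at least $\operatorname{cap}(\sqrt\rho)$. By (1), this non-static monotone EA, which knows its distance from the optimum, has expected runtime $O(\sqrt n\,\rho^{-n/2})$.

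## 8 Polynomial vs. Superpolynomial

We now combine the bounds. We have $0\le d_\kappa-n/\kappa<1$ and $\Delta\le\ln(1/\rho)\le3\Delta/2$. Hence $\rho^{-d_\kappa}=\Theta(\rho^{-n/\kappa})$. This quantity, and likewise its square root, is polynomially bounded exactly if $\Delta=O(\kappa\log n/n)$. Theorems 2 and 4 therefore settle the case of $\mathrm{GAP}^*$.

On GAP, Theorems 3 and 4 match for isotropic mutations. The best (1+λ) ES has expected runtime $1/\operatorname{cap}(\rho)$ by Theorem 1. By (1) and (8), this is $\Theta(\sqrt{1+n\Delta}\,\rho^{-n})$.

Finally, for $\kappa>1$, Bernoulli's inequality gives
$$1+\frac{\rho^{-2}-1}{\kappa}>\rho^{-2/\kappa}.$$
So the elitist lower bound of Theorem 1 has a strictly larger base than the upper bound of Theorem 4. We arrive at the following summary.

**Theorem 5** *Let the search start on the unit sphere, and let $d_\kappa\ge d_0$.*

*(a) On* $\mathrm{GAP}^*$*, the optimal expected runtime of static monotone EAs with mutations of condition at most $\kappa$ is $\Theta\big((1-\Delta)^{-n/\kappa}\big)$. A monotone EA with such mutations and polynomial expected runtime, static or not, exists if and only if $\Delta=O(\kappa\log n/n)$.*

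*(b) On* GAP *with isotropic mutations, the optimal expected runtime of the algorithms in Theorem 3 is $\Theta\big((1-\Delta)^{-n}\big)$. The Gaussian (1,2) ES with standard deviation $1/(2n)$ attains this order for all $\Delta$. The optimal expected runtime of (1+λ) ESs is $\Theta\big(\sqrt{1+n\Delta}\,(1-\Delta)^{-n}\big)$.*

*(c) On* GAP *with constant $\Delta$ and constant $\kappa>1$, every (1+λ) ES with mutations of condition at most $\kappa$ is slower in expectation than the (1,2) ES with mutation (13), by a factor $e^{\Omega(n)}$.*

For example, let $\Delta=a\ln n/n$ with a constant $a>0$. Then the isotropic (1,2) ES needs $\Theta(n^a)$ evaluations on GAP, and the best isotropic (1+λ) ES needs $\Theta(n^a\sqrt{\log n})$. For constant $\Delta$, a monotone EA can have polynomial expected runtime on a barrier function only if it uses condition $\Omega(n/\log n)$.

## 9 Discussion and Conclusion

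The threshold $\log n/n$ found by Jägersküpper (2005) does not depend on elitism. On barrier functions, no monotone selection scheme with isotropic mutations gets past it in polynomial time, whatever its population size. Covariance adaptation with condition at most $\kappa$ moves the threshold by a factor of order $\kappa$ at best.

Selection still affects the runtime. With isotropic mutations, the (1,2) ES gains a factor $\Theta(\sqrt{1+n\Delta})$ over optimally tuned elitist jumps, and it does so without knowing $\Delta$. This contrasts with the result of Doerr (2022) for bit strings. For $\kappa>1$ the gain can be exponential. In that case, however, mutation (13) uses the direction to the optimum. It shows that the lower bound is sharp for arbitrary adaptation, but not that a particular covariance-learning rule attains it.

Three limits of the results remain.

- On GAP itself, Theorems 1 and 3 relax isotropy and elitism one at a time. Since GAP agrees with the barrier function $\min\{\mathrm{GAP},2\}$ up to radius 2, the tail bounds of Theorem 2 apply to GAP for the event that $T\le N$ and no point of norm greater than 2 has been evaluated by then.
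- For CLIFF we treat only elitist selection and do not claim tightness. In view of Jägersküpper and Storch (2006), no analogue of Theorem 2 should be expected there.
- Recombination, as used in the standard CMA-ES, lies outside the model. So do non-elliptical mutations, such as those with independent Cauchy coordinates.
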